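# The Rate of Bayesian Learning in Normal Form Games with Noisy Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Jordan proved that myopic Bayesian players with nearly uniform independent priors learn a regular Nash equilibrium exponentially fast when strategies are observed exactly. He expected noise to slow them down. We find the worst-case order of the slowdown when each player's strategy is observed through its own public noisy signal, which statistically identifies her mixed strategy. If the priors have bounded densities, the number of periods in which expectations are not an ε-Nash equilibrium of the true game is $O(\log^2(1/\varepsilon))$ in probability, uniformly over equilibrium selections. This order is sharp. For arbitrarily small trembles, there are three-player priors satisfying Jordan's hypothesis under which every learning process, with positive probability, needs order $\log^2(1/\varepsilon)$ periods to approach a unique, regular equilibrium. In contrast, convergence to a completely mixed regular equilibrium is almost surely exponential, for all independent priors.

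## 1. Introduction

In the learning model of Jordan (1991), each player knows only her own payoff function, and the payoff functions are drawn independently from a common prior. In every period the players play a Bayesian equilibrium given their current beliefs, observe the strategies chosen, and update. Jordan (1990) proved that, for priors comparable to Lebesgue measure, any subsequence of expectations that approaches a regular Nash equilibrium does so exponentially fast. For almost every game, therefore, expectations form an ε-Nash equilibrium in all but $O(\log(1/\varepsilon))$ periods.

Jordan read this as evidence that deductive reasoning reaches equilibrium much faster than statistical induction. He added the qualification that the result relies on noiseless play, and that random perturbations of strategies or payoffs would slow learning. The force of his conclusion depends on the size of this effect. If a small tremble restored a polynomial rate, the advantage of deduction would be confined to a knife-edge case.

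The present paper finds the worst-case effect of perturbed strategies. Each choice is observed through a public signal. The signals are independent across players and statistically identify mixed strategies, but they may be very noisy. There are three results.

1. If the priors have bounded densities, expectations form an ε-Nash equilibrium in all but $O(\log^2(1/\varepsilon))$ periods, in probability (Theorem 3.1). The bound is nonasymptotic, requires no regularity or convergence hypothesis, and is uniform over the equilibria selected along the way. Almost surely, the $t$-th largest error is at most $\exp(-t^{1/2-o(1)})$.

2. The square cannot be improved (Theorem 3.4). Consequently Jordan's theorem fails under arbitrarily small trembles. The lower bound concerns an open set of three-player games with a unique, regular equilibrium. For any noise with full support, it holds with positive probability under suitable priors satisfying Jordan's hypothesis. If the third player's signal is sufficiently noisy, an almost sure version holds on that set under every such prior.

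3. Convergence to a completely mixed regular equilibrium is still almost surely exponential, for arbitrary independent priors (Theorem 3.5).

Learning under noise is thus faster than any power law. The delay comes from learning that a strategy is never used, as opposed to used very rarely.

We know of no earlier superpolynomial bound for this model with noise. Arguments based on the merging of forecasts, such as those of Fudenberg and Levine (1992), Sandroni and Smorodinsky (1999) and Gossner and Tomala (2008), give bounds polynomial in the accuracy. Vives (1993) found that learning from noisy observations of actions is polynomially slow in a Gaussian model. Apart from Jordan's theorem, the closest results concern probabilistic bisection, which locates a real number exponentially fast from noisy comparisons with the posterior median (Horstein (1963), Burnashev and Zigangirov (1974), Waeber, Frazier and Henderson (2013)). Theorem 3.5 is a strategic, multidimensional counterpart of those results. In a game, however, equilibrium determines which comparisons are made, and they may split off a vanishing fraction of the posterior. Theorems 3.1 and 3.4 deal with that possibility.

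Theorem 3.1 counts the exceptional periods and does not say when they occur. Our conclusions are probabilistic, whereas Jordan's holds on every path in the support. We do not treat payoff shocks, private signals or patient players. We also leave open whether the upper bound can be improved for two players or at pure equilibria.

Section 2 describes the model. Section 3 states the results, explains them in a one-dimensional problem, and proves them using martingale estimates from the Appendix.

## 2. Learning from Noisy Observations

**2.1 Definitions:** Player $p\in\{1,\dots,n\}$ has a finite strategy set $S_p$. Put $S=\prod_pS_p$ and $M=\sum_p\#S_p$. A *type* of player $p$ is a payoff function $\pi_p$ in the Euclidean unit ball $B$ of $\mathbb R^S$, and a *game* is a list $\pi=(\pi_p)_p$. For mixed strategy profiles, let $\|\sigma-\sigma'\|=\sum_p\sum_i|\sigma_p(i)-\sigma'_p(i)|$.

Write $\pi_p(i,\sigma)$ for the expected payoff of $i\in S_p$ against $\sigma_{-p}$. The *loss* of strategy $i$ and the *gap* of the profile $\sigma$ are
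$$\lambda(\pi_p,i,\sigma)=\max_{j}\pi_p(j,\sigma)-\pi_p(i,\sigma),\qquad \operatorname{gap}(\pi,\sigma)=\max_p\sum_i\sigma_p(i)\lambda(\pi_p,i,\sigma).$$
Thus $\sigma$ is an ε-Nash equilibrium exactly when its gap is at most ε. Losses lie in $[0,2]$ and satisfy
$$|\lambda(\pi_p,i,\sigma)-\lambda(\pi'_p,i,\sigma')|\le 2\|\pi_p-\pi'_p\|_\infty+2\|\sigma-\sigma'\|.\tag{1}$$

Given a Nash equilibrium $\sigma^\circ$, consider the map that lists, for each $p$, the payoff differences between one fixed strategy in the support of $\sigma_p^\circ$ and the other strategies in that support, the probabilities of the strategies outside it, and $1-\sum_i\sigma_p(i)$. As in Jordan (1990), $\sigma^\circ$ is *regular* if this map has a nonsingular derivative at $\sigma^\circ$ and every strategy outside the support has positive loss.

**2.2 Remarks:** Near a regular equilibrium, the strategies in its support have probabilities bounded away from zero, and the other strategies have losses bounded away from zero. Each coordinate of the map above is therefore bounded by a multiple of the gap. By nonsingularity, there is $R>0$ with
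$$\|\sigma-\sigma^\circ\|\le R\operatorname{gap}(\pi,\sigma)\quad\text{for all profiles }\sigma\text{ near }\sigma^\circ.\tag{2}$$
Lebesgue almost every game has finitely many equilibria, all of them regular (Harsanyi (1973)).

**2.3 Definitions:** Types are drawn independently from Borel probability measures $\mu_p$ on $B$, with product $\mu$. Let $m$ be Lebesgue measure. Jordan's hypothesis, written $\mu_p\sim m$, is that $\mu_p$ has a density bounded above and bounded away from zero on $B$.

When player $p$ chooses $i$, a signal is drawn from a distribution $W_p(\cdot|i)$ on a finite set. Throughout the paper we assume that the vectors $W_p(\cdot|i)$, $i\in S_p$, are linearly independent. Equivalently, for some $\kappa_p\in(0,1]$,
$$\Big\|\sum_i v_iW_p(\cdot|i)\Big\|_1\ge\kappa_p\|v\|_1\quad\text{for all }v\in\mathbb R^{S_p}.\tag{3}$$

**2.4 Noisy Bayesian Strategy Processes:** In each period $t\ge1$, player $p$ draws her strategy from a distribution $\beta_{pt}(\cdot|\pi_p)$, which depends measurably on her type and on the past signals. Her signal $y_{pt}$ is then drawn from $W_p$ and observed by everyone. Given the types and the past, these draws are independent across players. Let $P$ be the resulting law of the game and the signals, and let $E_t$ denote expectation given the signals before period $t$.

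The likelihood of a history is a product of functions of the individual types. Hence the posterior at the start of period $t$ is a product $\mu^t=\prod_p\mu_{pt}$. The *expectations* in period $t$ are the profile $\sigma_t$ given by
$$\sigma_{pt}=\int\beta_{pt}(\cdot|\pi_p)\,d\mu_{pt}(\pi_p).$$
A type *uses* $i$ in period $t$ if $\beta_{pt}(i|\pi_p)>0$. The process is a *noisy Bayesian strategy process* (noisy BSP) if, after every history of positive probability, every type uses only strategies with zero loss at $\sigma_t$.

**2.5 Remarks:** By independence, $\sigma_{-p,t}$ is player $p$'s forecast whatever her type and her own past choices. A noisy BSP is thus a selection of a Bayesian equilibrium after every history, and one exists by Milgrom and Weber (1985). When each $W_p$ is the identity, we recover Jordan's model.

The leading example is a tremble, in which the intended strategy is replaced, with a fixed probability in $(0,1)$, by a uniformly chosen one. If payoffs depend on the realized strategies, $\pi_p$ is read as the expected payoff from the intended profile. This invertible linear change of variables preserves boundedness of densities.

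## 3. The Main Results

Let $N(\varepsilon)=\#\{t:\operatorname{gap}(\pi,\sigma_t)>\varepsilon\}$, where $\pi$ is the true game.

**3.1 Theorem:** *Let each $\mu_p$ have a density bounded by $\alpha$. There is a constant $C$, depending only on the strategy sets, $\alpha$ and the $\kappa_p$, such that for every noisy BSP, every $\varepsilon\in(0,1/2]$ and every $x\ge1$,*
$$P\big(N(\varepsilon)>x\log^2(1/\varepsilon)\big)\le Cx^{-1/3}.$$

**3.2 Corollary:** *Under the same hypothesis, almost surely*
$$N(\varepsilon)=O\big(\log^2(1/\varepsilon)\,(\log\log(1/\varepsilon))^4\big)\quad\text{as }\varepsilon\to0.$$
*The same bound holds for the number of periods in which $\sigma_t$ is farther than ε from the set of Nash equilibria of $\pi$.*

**3.3 Definitions:** For the lower bound, take three players with strategies 0 and 1. Write a profile as $(a,b,\tau)$, the three probabilities of strategy 1. The *advantage* of a type is $100[\pi_p(1,\sigma)-\pi_p(0,\sigma)]$. The factor 100 only serves to keep the types below inside $B$.

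Fix types $\pi_1^*,\pi_2^*$ in the interior of $B$ with advantages $b-\tfrac12$ and $\tfrac{1+\tau}3-a$. Nearby types have advantages
$$c_1(\tau)\,(b-\bar b(\tau))\qquad\text{and}\qquad c_2(\tau)\,(\bar a(\tau)-a),$$
where $c_1$, $c_2$, $c_1\bar b$ and $c_2\bar a$ are affine in $\tau$. We call $\bar b$ or $\bar a$ the *curve* of the type. Choose open neighborhoods $U_p$ of $\pi_p^*$ on which, for $\tau\in[0,1]$, we have $c_p\in[\tfrac12,2]$, and the curves and their derivatives are within $1/100$ of those of $\pi_p^*$.

Let $O$ be the set of types of player 3 for which strategy 0 is strictly dominant, and put $G^*=U_1\times U_2\times O$. In a game in $G^*$, players 1 and 2 play a version of matching pennies. The game has the unique equilibrium
$$\sigma^\circ=(a^\circ,b^\circ,0)=(\bar a(0),\bar b(0),0),$$
which is regular. Note that $\|\sigma_t-\sigma^\circ\|\ge\tau_t$.

**3.4 Theorem:** *In the setting of 3.3, let $\mu_3\sim m$ and let all entries of $W_3$ be positive. Consider the property*
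$$\text{for some }K,\qquad \tau_t\ge\exp\big(-K\sqrt{t\log\log t}\big)\quad\text{for all large }t.\tag{4}$$

*(a) For every $\eta>0$ there are nonempty open sets $V_1,V_2\subset B$ and constants $\rho,c>0$ with the following property. If $\mu_p(V_p)\ge1-\rho$ for $p=1,2$, then every noisy BSP has an event $\Gamma\subset\{\pi\in G^*\}$ with $P(\Gamma)\ge\mu_3(O)-\eta$ such that*
$$P\Big(\Gamma\cap\Big\{\min_{v\le t}\tau_v\le\varepsilon\Big\}\Big)\le2\exp\Big(-\frac{c\log^2(1/\varepsilon)}t\Big)\quad\text{for all }t\ge1,\ \varepsilon\in(0,1).\tag{5}$$
*Moreover, (4) holds almost surely on $\Gamma$.*

*(b) There is $\zeta>0$, depending only on $\kappa_1$ and $\kappa_2$, with the following property. If $|\log(W_3(y|1)/W_3(y|0))|\le\zeta$ for all $y$, then for all $\mu_1,\mu_2$ and every noisy BSP, (4) holds almost surely on $\{\pi\in G^*\}$.*

**3.5 Theorem:** *For arbitrary independent priors and every noisy BSP, the following holds almost surely. Whenever a subsequence $\sigma_{t(u)}$ converges to a completely mixed regular equilibrium $\sigma^\circ$ of $\pi$, we have $\|\sigma_{t(u)}-\sigma^\circ\|=O(e^{-ku})$ for some $k>0$.*

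**3.6 Remarks:** The priors in Theorem 3.4(a) can be chosen with $\mu_p\sim m$ for all $p$. On $G^*$, the gap is at least $\tau_t$ times the margin by which player 3's strategy 0 dominates. For $\eta<\mu_3(O)$, inequality (5) therefore gives $c'>0$ with
$$\liminf_{\varepsilon\to0}P\big(N(\varepsilon)\ge c'\log^2(1/\varepsilon)\big)>0.$$
So the order in Theorem 3.1 is attained.

The square can be seen by adding noise to the scalar problem in Jordan (1990, Remarks 3.7). A type $\theta$ is uniform on $(-1,1)$. It chooses 1 in period $t$ if $\theta>\tau_t$, where $\tau_t$ equals the posterior probability of that same event. Suppose the true type is negative. Let $\Lambda_t(\theta)$ be the likelihood of $\theta$ relative to the true type, and consider the martingale
$$\Psi_t=\int_\varepsilon^1\Lambda_t(\theta)\,\frac{d\theta}\theta .$$
The types that choose 1 have posterior mass $\tau_t$ and weight at most $1/\tau_t$. So the increments of $\Psi_t$ are bounded as long as the total likelihood is bounded, which is the case with high probability. The martingale starts at $\log(1/\varepsilon)$, and it must be of order one when $\tau_t\le\varepsilon$. Covering this distance takes order $\log^2(1/\varepsilon)$ steps. Without noise the types that choose 1 are eliminated outright, so $\Psi_t$ drifts downward and order $\log(1/\varepsilon)$ steps suffice.

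The upper bound says that nothing worse happens in a general game. At each scale $r$, the types that are nearly indifferent about a rarely used strategy have mass of order $r$. This mass is a martingale, and it moves by order $r$ whenever the strategy has probability about $r$.

**Proof of Theorem 3.1:** We use Lemmas A.1, A.3 and A.4. The letter $C$ denotes constants with the dependence allowed in the theorem. Put
$$J=\log(1/\varepsilon),\qquad \varepsilon'=\frac{\varepsilon}{4M},\qquad a=\frac{x^{-1/3}}{2M}.$$

*Step 1: Classification of periods.* At a given profile, call a strategy *major* if its probability exceeds $a$, and *minor* otherwise. Every player has a major strategy. The *scales* are the numbers $r\in\{a,a/2,a/4,\dots\}$ with $r>\varepsilon'$. There are at most $CJ$ scales, and their sum is at most $2a$. A profile has scale $r$ if the largest probability of a minor strategy lies in $(r/2,r]$.

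Call a period *faulty* if some major strategy has loss greater than $\varepsilon'$ for its player's true type. By Lemma A.3(i), the expected number of faulty periods is at most $CJ/a^2$. If period $t$ is not faulty and $\sigma_t$ has no scale, then the gap is at most $\varepsilon'+2M\varepsilon'\le\varepsilon$. It remains to count the nonfaulty periods of each scale.

*Step 2: Boxes.* Fix a scale $r$. Divide the profiles of scale $r$ according to their sets $L_p$ of major strategies, and then by a grid of mesh $r/M$. Call the nonempty pieces *boxes*. Each box has diameter at most $r$. The number of boxes with given $(L_p)_p$ is at most $Cr^{-\sum_p(\#L_p-1)}$.

For each box $Q$, choose $\sigma^Q\in Q$ and define
$$K_p=\{\pi'_p:\lambda(\pi'_p,i,\sigma^Q)\le3r\text{ for all }i\in L_p\},$$
$$H_p=\{\pi'_p\in K_p:\lambda(\pi'_p,i,\sigma^Q)>3r\text{ for all }i\notin L_p\}.$$
Put $K^Q=\prod_pK_p$ and $H^Q=\prod_pH_p$. A *visit* to $Q$ is a period with $\sigma_t\in Q$. By (1), at every visit:

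- each type outside $K_p$ has a major strategy with loss greater than $r$;
- no type in $H_p$ uses a minor strategy.

Suppose all strategies in a nonempty set $I\subset S_p$ have loss at most $3r$ at $\sigma^Q$. Their payoffs then differ by at most $3r$. Some pure profile of the opponents has probability at least $1/\#S$. Given all other payoff entries, the entries of $\#I-1$ of these strategies against that profile are confined to intervals of length $6r\#S$. The types in question therefore have $\mu_p$-measure at most $Cr^{\#I-1}$.

It follows that $\mu_p(K_p)\le Cr^{\#L_p-1}$ and $\mu_p(K_p\setminus H_p)\le Cr^{\#L_p}$. Summing over the boxes of scale $r$ gives
$$\sum_Q\mu(K^Q)\le C,\qquad\sum_Q\mu(K^Q\setminus H^Q)\le Cr.\tag{6}$$

Let $T_Q$ be the first period in which $\mu_{pt}(K_p)\ge1-r$ for all $p$, with $T_Q=\infty$ if there is none. Visits before $T_Q$ are *early*, and the others are *late*.

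*Step 3: Early visits.* Outside an event of probability at most $2na$, the events $\Omega_p(r)$ of Lemma A.3 hold for all players and scales. Assume they do. After $\nu$ visits to $Q$, every type outside $K_p$ has $D^r_{pt}\ge\nu a^2$. Hence
$$\mu_{pt}(B\setminus K_p)\le r^{-C_p}e^{-\kappa_p^2\nu a^2}.$$
Each box therefore receives at most $CJ/a^2$ early visits. If $\pi\notin K^Q$, every visit to $Q$ is faulty. So the total number of nonfaulty early visits is at most
$$\frac{CJ}{a^2}\sum_r\sum_Q\mathbf 1\{\pi\in K^Q\}.$$
By (6), this random variable has mean at most $CJ^2/a^2$.

*Step 4: Late visits.* Let $q^Q_{pt}=\mu_{pt}(B\setminus H_p)$. At $T=T_Q<\infty$ we have $\mu^T(K^Q)\ge1-nr\ge1/2$. Since $\mu^T$ is a product measure,
$$q^Q_{pT}\le r+\mu_{pT}(K_p\setminus H_p)\le2r\,\mu^T(K^Q)+2\mu^T(K^Q\setminus H^Q).$$
For any Borel set $A$ of games, $E[\mu^T(A);T<\infty]\le\mu(A)$. Thus (6) yields, at each scale,
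$$\sum_Q\sum_pE\big[q^Q_{pT_Q};\,T_Q<\infty\big]\le Cr.\tag{7}$$

Put $h=\min\{1/2,Jr/a\}$. By Lemma A.4 and (7), the probability that $q^Q_{pt}>h$ for some box $Q$ of scale $r$, some $p$ and some $t\ge T_Q$ is at most $Cr/h\le C(r+a/J)$. The sum of these probabilities over all scales is at most $Ca$. Assume that none of these events occurs.

At a late visit to $Q$, some player $p$ has a minor strategy of probability greater than $r/2$. No type in $H_p$ uses it, and $\mu_{pt}(H_p)\ge1/2$. Lemma A.1, applied to $H_p$, gives
$$E_t|q^Q_{p,t+1}-q^Q_{pt}|\ge\kappa_pr/2.$$
The number of late visits of scale $r$ is therefore at most
$$\frac C{r^2}\sum_Q\sum_p\sum_{t\ge T_Q}\mathbf 1\{q^Q_{pt}\le h\}\big(E_t|q^Q_{p,t+1}-q^Q_{pt}|\big)^2.$$
By Lemma A.4 and (7), this random variable has mean at most $Ch/r\le CJ/a$. The sum of these means over all scales is at most $CJ^2/a$.

We have shown that, outside an event of probability at most $Ca$, $N(\varepsilon)$ is bounded by a random variable with mean at most $CJ^2/a^2$. Markov's inequality gives
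$$P(N(\varepsilon)>xJ^2)\le Ca+\frac C{a^2x}\le Cx^{-1/3}.\qquad\blacksquare$$

**Proof of Corollary 3.2:** Apply the theorem with $\varepsilon=\exp(-2^j)$ and $x=j^4$. By the Borel–Cantelli lemma, almost surely $N(\exp(-2^j))\le j^44^j$ for all large $j$. Monotonicity of $N$ gives the first assertion.

Almost surely the game has finitely many equilibria, all regular. By (2) and compactness, the distance from any profile to the equilibrium set is then at most a constant, depending on the game, times its gap. This gives the second assertion. ∎

**Proof of Theorem 3.4:** We use the notation and results of A.5–A.9.

*Part (a).* First choose $z\ge\max\{1,4/\eta\}$. Let $F_j$ be the event $F(\ell_j,\bar\ell_j,8A2^j,z)$ of Lemma A.7, where $A$ is the constant in Lemma A.9. Since $\log(\bar\ell_j/\ell_j)=2^{j-1}-\log8$, the bounds on $P(F_j)$ are summable.

Next choose $j_0\ge6$ so large that, outside an event of probability at most $\eta/4$, no $F_j$ with $j\ge j_0$ occurs, and $\Omega_1(\ell_j^4)\cap\Omega_2(\ell_j^4)$ holds for all $j\ge j_0$. This choice does not depend on $\mu_1$, $\mu_2$ or the process.

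Finally, let $V_p\subset U_p$ be a neighborhood of $\pi_p^*$ in which any two curves are uniformly within $\ell_{j_0+2}/100$ of each other, and put $\rho=\eta/168$. By the maximal inequality, outside an event of probability at most $2(\rho+20\rho)=\eta/4$, we have $\pi_p\in V_p$ and $\mu_{pt}(V_p)\ge0.95$ for $p=1,2$ and all $t$.

Let $\Gamma$ be the event that $\pi_3\in O$, that $\sup_tZ_t\le z$, and that neither exceptional event above occurs. Then $P(\Gamma)\ge\mu_3(O)-\eta$. We work on $\Gamma$.

Every period is interior. Indeed, if $a_t<0.3$, all types in $V_2$ choose 1, so $b_t\ge0.95$. Then all types in $V_1$ choose 1, so $a_t\ge0.95$, a contradiction. The case $a_t>0.7$ is symmetric. If $b_t\notin[0.3,0.7]$, all types in $V_1$ make the same choice, which contradicts $a_t\in[0.3,0.7]$.

Consequently, for $p=1,2$, each strategy is used by a subset of $V_p$ of posterior mass at least $1/4$. By A.6(ii), $\omega_t\le\ell_{j_0+2}/100$ for all $t$.

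We claim that every period is $\ell_j$-accurate for every $j$. This has just been shown for $j\le j_0+2$. Let $j\ge j_0+3$, assume the claim for smaller indices, and fix $t$.

If $\tau_t>\ell_{j-1}$, the induction hypothesis gives $\omega_t\le\tau_t/100$. Otherwise, let $j'\in\{j-3,j-2,j-1\}$. The first period with $\tau\le\ell_{j'}$ is no later than $t$. Since $F_{j'}$ does not occur, more than $8A2^{j'}\ge A2^j$ periods before it have $\tau\in I_{j'}$. By Lemma A.9, the $j$-distant types have posterior mass at most $\ell_j<1/4$. Each strategy is therefore used by a type in $V_p$ that is not $j$-distant, and A.6(ii) gives $\omega_t\le\ell_j/100$. This proves the claim.

Thus every period is $0$-accurate on $\Gamma$. Lemma A.7 with $(\ell,\bar\ell,\nu)=(\varepsilon,1,t)$ gives (5), and its last assertion gives (4).

*Part (b).* Discarding a null set, consider a path with $\pi\in G^*$ on which $z=\sup_tZ_t$ is finite, Lemma A.1(iv) holds for $U_1$ and $U_2$, and $\Omega_p(\ell_j^4)$ holds for all $p$ and all large $j$.

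The last condition makes $D^\varepsilon_{p\infty}(\pi_p)$ finite for arbitrarily small ε. Hence the gap tends to zero and $\sigma_t\to\sigma^\circ$. In particular, $\tau_t\to0$, $\omega_t\to0$, and all but finitely many periods are interior.

Call period $t$ *$j$-exceptional* if it is not interior or if $\omega_t>\ell_j/100$. By A.6(i) and Lemma A.3(ii), for large $j$ there are at most $A'2^j$ such periods, where $A'$ depends only on $\kappa_1$ and $\kappa_2$.

Let $T_j$ be the first period with $\tau_t\le\ell_j$ and $\omega_t\le\ell_j/100$. These times are finite and nondecreasing in $j$. They tend to infinity because every $\tau_t$ is positive. Let $\nu_j$ be the number of interior periods before $T_j$ with $\tau_t\in I_j$.

For large $j$, consider the decoys with $\theta\in[\bar\ell_j/2,\bar\ell_j]$. By A.6(iii), before $T_j$ they use strategy 1 only in $j$-exceptional periods or in the periods counted by $\nu_j$. Each such period multiplies their likelihood by at least $e^{-\zeta}$. At $T_j$ they all choose 1. Therefore
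$$\ell_j\ge\tau_{T_j}\ge\frac{k\bar\ell_j}{2z}\exp\big(-\zeta(\nu_j+A'2^j)\big),$$
which gives $\zeta(\nu_j+A'2^j)\ge2^{j-1}-O(1)$. Set $\zeta=1/(3(8A+A'))$. Then $\nu_j\ge8A2^j$ for all large $j$.

By Lemma A.9, for large $j$ and all $t\ge T_{j-1}$, the $j$-distant types have posterior mass at most $\ell_j$. By Lemma A.1(iv), the types in $U_p$ that use a given strategy have mass bounded away from zero for large $t$. So A.6(ii) gives $\omega_t\le\ell_j/100$ for all $t\ge T_{j-1}$, once $j$ is large. If also $t<T_j$, then $\tau_t>\ell_j$, and hence $\omega_t\le\tau_t/100$.

All sufficiently late periods are thus $0$-accurate. After any finite history, the continuation is a noisy BSP whose third prior still satisfies $\mu_{3t}\sim m$. Applying the last assertion of Lemma A.7 to each of these countably many continuations proves (4). ∎

**Proof of Theorem 3.5:** Fix a sequence of finite Borel partitions of $B$ with mesh tending to zero. Almost surely, Lemma A.1(iv) holds for all their cells, and $\Omega_p(2^{-j})$ holds for all $p$ and all large $j$. Fix such a path, and a subsequence as in the statement. After dropping finitely many terms, we may assume that (2) holds along it and that all its probabilities exceed some $b>0$.

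Choose $\gamma>0$ with $\gamma\sum_pC_p<b^2\min_p\kappa_p^2/4$, and put $\varepsilon_u=2^{-\lceil\gamma u\rceil}$. By Lemma A.3(ii), for large $u$ there are at most $\sum_pC_p\log(1/\varepsilon_u)/b^2\le u/4$ terms of the subsequence at which some true loss exceeds $\varepsilon_u$. By (2), at least $u/2$ of the terms before $t(u)$ lie within $R\varepsilon_u$ of $\sigma^\circ$.

Let $B_{pu}$ be the set of types with some loss greater than $(2R+1)\varepsilon_u$ at $\sigma^\circ$. By (1), these types have $D^{\varepsilon_u}_{p,t(u)}\ge b^2u/2$. Hence
$$\mu_{p,t(u)}(B_{pu})\le\varepsilon_u^{-C_p}e^{-\kappa_p^2b^2u/2}\to0.$$

Take a cell $A_p$ containing $\pi_p$ with sup-norm diameter at most $1/(4R)$, and let $i\in S_p$. By Lemma A.1(iv), the types in $A_p$ that use $i$ at $t(u)$ have mass bounded away from zero for large $u$. So for large $u$, some $\pi'_p\in A_p\setminus B_{pu}$ has $i$ as a best response to $\sigma=\sigma_{t(u)}$.

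For $j\in S_p$, write $g(\pi_p,\sigma)=\pi_p(j,\sigma)-\pi_p(i,\sigma)$, which is linear in the type. Since $g(\pi_p,\sigma^\circ)=0$,
$$\begin{aligned}g(\pi_p,\sigma)&=g(\pi'_p,\sigma)-g(\pi'_p,\sigma^\circ)+\big[g(\pi_p-\pi'_p,\sigma)-g(\pi_p-\pi'_p,\sigma^\circ)\big]\\&\le(2R+1)\varepsilon_u+\frac{\|\sigma-\sigma^\circ\|}{2R}.\end{aligned}$$
This bounds every true loss, and therefore the gap. Now (2) gives $\|\sigma_{t(u)}-\sigma^\circ\|\le2R(2R+1)\varepsilon_u$. ∎

## Appendix

Items A.1–A.4 apply to any noisy BSP with arbitrary independent priors. Items A.5–A.9 concern the three-player games of 3.3.

**A.1 Lemma:** *Let $A\subset B$ be Borel and let $q_t=\mu_{pt}(A)$. When $q_t>0$, let $\sigma^A_{pt}$ be the distribution of player $p$'s strategy given the history and $\pi_p\in A$, and put $\delta_t=\|\sigma^A_{pt}-\sigma_{pt}\|_1$. Then:*

*(i) $E_t|q_{t+1}-q_t|\ge\kappa_pq_t\delta_t$;*

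*(ii) $E_t\sqrt{q_{t+1}}\le\sqrt{q_t}\,\exp(-\kappa_p^2\delta_t^2/8)$;*

*(iii) if no type in $A$ uses a strategy in $I\subset S_p$ in period $t$, then $\delta_t\ge2\sigma_{pt}(I)$;*

*(iv) almost surely on $\{\pi_p\in A\}$, $\lim q_t>0$ and $\delta_t\to0$.*

**Proof:** Let $w$ and $w^A$ be the signal distributions induced by $\sigma_{pt}$ and $\sigma^A_{pt}$. Then $q_{t+1}=q_tw^A(y_{pt})/w(y_{pt})$, and $\|w^A-w\|_1\ge\kappa_p\delta_t$ by (3). This gives (i).

Put $\chi=\sum_y\sqrt{w^A(y)w(y)}$, so that $E_t\sqrt{q_{t+1}}=\chi\sqrt{q_t}$. The Cauchy–Schwarz inequality gives $\|w^A-w\|_1^2\le4(1-\chi^2)$, and (ii) follows. Assertion (iii) is immediate.

The martingale $q_t$ converges to the probability of $\{\pi_p\in A\}$ given all signals, which is almost surely positive on that event. Also $\sum_tE(q_{t+1}-q_t)^2\le1$, so $E_t|q_{t+1}-q_t|\to0$ almost surely. Now (i) implies (iv). ∎

**A.2 Definition:** For $\pi'_p\in B$ and $t\le\infty$, let
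$$D^\varepsilon_{pt}(\pi'_p)=\sum_{v<t}\sigma_{pv}\big(\{i:\lambda(\pi'_p,i,\sigma_v)>\varepsilon\}\big)^2.$$

The next lemma sums square roots of posterior masses over a partition. This device comes from the theory of Bayesian consistency; see Walker (2004).

**A.3 Lemma:** *There is a constant $C_p$, depending only on $\#S$ and $\kappa_p$, such that for every $\varepsilon\in(0,1/2]$:*

*(i) the true type satisfies $E\,D^\varepsilon_{p\infty}(\pi_p)\le C_p\log(1/\varepsilon)$;*

*(ii) on an event $\Omega_p(\varepsilon)$ of probability at least $1-\varepsilon$, we have $D^\varepsilon_{p\infty}(\pi_p)\le C_p\log(1/\varepsilon)$ and*
$$\mu_{pt}\{\pi'_p:D^\varepsilon_{pt}(\pi'_p)\ge s\}\le\varepsilon^{-C_p}e^{-\kappa_p^2s}\quad\text{for all }t\text{ and }s.$$

**Proof:** Partition $B$ into $\nu\le\lceil4/\varepsilon\rceil^{\#S}$ Borel cells of sup-norm diameter at most $\varepsilon/2$. For a cell $A$, let $I_v(A)$ be the set of strategies that no type in $A$ uses in period $v$, and put $D_t(A)=\sum_{v<t}\sigma_{pv}(I_v(A))^2$. By (1), a strategy with loss greater than ε for one type in $A$ has positive loss for all of them. Hence $D^\varepsilon_{pt}\le D_t(A)$ on $A$.

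By Lemma A.1(ii) and (iii),
$$X_t=\sum_A\sqrt{\mu_{pt}(A)}\,\exp\big(\kappa_p^2D_t(A)/2\big)$$
is a nonnegative supermartingale, and $X_1\le\sqrt\nu$. Moreover,
$$\int e^{\kappa_p^2D^\varepsilon_{pt}/2}\,d\mu_{pt}\le X_t,\qquad\int e^{\kappa_p^2D^\varepsilon_{pt}}\,d\mu_{pt}\le X_t^2.$$
The first inequality and monotone convergence give $E\exp(\kappa_p^2D^\varepsilon_{p\infty}(\pi_p)/2)\le\sqrt\nu$. Jensen's inequality yields (i).

Let $\Omega_p(\varepsilon)$ be the event that both $\exp(\kappa_p^2D^\varepsilon_{p\infty}(\pi_p)/2)$ and $\sup_tX_t$ are at most $2\sqrt\nu/\varepsilon$. By Markov's inequality and the maximal inequality, it has probability at least $1-\varepsilon$. On this event, the second displayed inequality yields (ii). ∎

**A.4 Lemma:** *Let $q_t$ be a martingale with values in $[0,1]$, let $T$ be a stopping time, and let $h>0$. Put $\bar q=E[q_T;T<\infty]$. Then*
$$P\Big(T<\infty,\ \sup_{t\ge T}q_t>h\Big)\le\frac{\bar q}h,\qquad E\sum_{t\ge T}\mathbf 1\{q_t\le h\}\big(E_t|q_{t+1}-q_t|\big)^2\le8h\bar q.$$

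**Proof:** The first bound is the maximal inequality. For the second, let $\phi(q)=q/(h+q)$ and $\Delta=q_{t+1}-q_t$. A direct calculation and the Cauchy–Schwarz inequality give
$$\phi(q_t)-E_t\phi(q_{t+1})=\frac h{(h+q_t)^2}\,E_t\frac{\Delta^2}{h+q_{t+1}}\ge\frac{h\,(E_t|\Delta|)^2}{(h+q_t)^3}.$$
The right side is nonnegative, and it is at least $(E_t|\Delta|)^2/(8h^2)$ when $q_t\le h$. Sum over $t\ge T$, take expectations, and use $\phi(q_T)\le q_T/h$. ∎

**A.5 Definitions:** From now on, assume that $\mu_3\sim m$ and that $W_3$ has positive entries, and restrict attention to the event $\pi\in G^*$. Let $\bar a$ and $\bar b$ be the true curves, and put
$$\omega_t=\max\{|a_t-\bar a(\tau_t)|,\ |b_t-\bar b(\tau_t)|\}.$$
Period $t$ is *interior* if $a_t,b_t\in[0.3,0.7]$. For $\ell\ge0$, it is *$\ell$-accurate* if $\omega_t\le\max\{\tau_t,\ell\}/100$.

Let $\xi_t=W_3(y_{3t}|1)/W_3(y_{3t}|0)$, and define
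$$\Lambda_t(\pi'_3)=\prod_{v<t}\big[1+\beta_{3v}(1|\pi'_3)(\xi_v-1)\big],\qquad Z_t=\int\Lambda_t\,d\mu_3.$$
Then $d\mu_{3t}=\Lambda_t\,d\mu_3/Z_t$. In particular $\mu_{3t}\sim m$. Also $\tau_t>0$, since strategy 1 is strictly dominant for an open set of types.

The true player 3 always chooses 0. Given the game and the past, $\xi_t$ therefore has mean one. So, given the game, $Z_t$ is a positive martingale with $Z_1=1$.

A *decoy* is a type of player 3 whose advantage has the form
$$\theta-\gamma_1(a-a^\circ)+\big[\gamma_2+\gamma_3(a-a^\circ)\big](b-b^\circ),$$
with $\theta\in(0,1]$, $\gamma_1\in[1,2]$ and $|\gamma_2|,|\gamma_3|\le1$. The numbers $\theta,\gamma_1,\gamma_2,\gamma_3$ and the four payoffs from strategy 0 are linear coordinates on $\mathbb R^S$, with Jacobian independent of $(a^\circ,b^\circ)$. Such a type lies in $B$ whenever those four payoffs are at most $1/10$ in absolute value. Hence there is $k>0$, depending only on $\mu_3$, such that the restriction of $\mu_3$ to the decoys gives $\theta$ a density of at least $k$ on $(0,1]$.

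**A.6 Lemma:**

*(i) If period $t$ is interior and the curve of a type in $U_2$, evaluated at $\tau_t$, differs from $a_t$ by more than $200\varepsilon$, then that period adds at least $0.09$ to the type's sum $D^\varepsilon$. The same holds for $U_1$ and $b_t$.*

*(ii) Suppose that, for $p=1,2$, each strategy is used in period $t$ by a type in $U_p$ whose curve is uniformly within $\delta$ of the true curve. Then $\omega_t\le\delta$.*

*(iii) In an $\ell$-accurate period, a decoy with $\theta\ge\ell$ chooses 1 if $\tau_t\le\theta$, and chooses 0 if $\tau_t\ge4\theta$.*

**Proof:** In (i), one strategy has loss greater than ε, and its probability is at least $0.3$.

For (ii), $a_t$ lies between the values at $\tau_t$ of the curves of any two types in $U_2$ that use different strategies. The same is true of $b_t$ and $U_1$.

For (iii), the bounds on the derivatives of the curves give
$$0.32\tau_t-\omega_t\le a_t-a^\circ\le0.35\tau_t+\omega_t,\qquad|b_t-b^\circ|\le0.01\tau_t+\omega_t.$$
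The decoy's advantage therefore lies between $\theta-0.72\tau_t-4\omega_t$ and $\theta-0.3\tau_t+4\omega_t$. Now use $\omega_t\le\max\{\tau_t,\theta\}/100$. ∎

**A.7 Lemma:** *Let $0<\ell<\bar\ell\le1$ and $\nu,z\ge1$. Let $T$ be the first period with $\tau_T\le\ell$. Let $F(\ell,\bar\ell,\nu,z)$ be the event that $\pi\in G^*$, that $T<\infty$, that every period $t\le T$ is $\ell$-accurate with $Z_t\le z$, and that at most $\nu$ periods $t<T$ have $\tau_t<4\bar\ell$. There is $c>0$, depending only on $k$, $z$ and $W_3$, such that*
$$P\big(F(\ell,\bar\ell,\nu,z)\big)\le2\exp\big(-c\log^2(\bar\ell/\ell)/\nu\big).$$
*Consequently, (4) holds almost surely on the event that $\pi\in G^*$ and every period is $0$-accurate.*

**Proof:** Condition on the game. Let $\mathcal D$ be the set of decoys with $\ell\le\theta\le\bar\ell$, and define
$$\Psi_t=\int_{\mathcal D}\frac{\Lambda_t}\theta\,d\mu_3,\qquad \psi_t=\int_{\mathcal D}\beta_{3t}(1|\cdot)\frac{\Lambda_t}\theta\,d\mu_3.$$
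Then $\Psi_{t+1}-\Psi_t=(\xi_t-1)\psi_t$. So $\Psi_t$ is a martingale, and $\Psi_1\ge k\log(\bar\ell/\ell)$.

In an $\ell$-accurate period, A.6(iii) shows that the types in $\mathcal D$ that use strategy 1 have $\theta>\tau_t/4$. Hence $\psi_t=0$ if $\tau_t\ge4\bar\ell$, and in any case
$$\psi_t\le\frac4{\tau_t}\int\beta_{3t}(1|\cdot)\,\Lambda_t\,d\mu_3=4Z_t.$$
On the event $F$, every type in $\mathcal D$ chooses 1 in period $T$, so $\Psi_T=\psi_T\le4z$.

Stop the martingale at the first period that equals $T$, is not $\ell$-accurate, has $Z_t>z$, or brings the number of periods with $\tau_t<4\bar\ell$ above $\nu$. On $F$ it is stopped at $T$. The increments of the stopped martingale have predictable bounds whose squares sum to at most $V=\nu(4z\|\xi-1\|_\infty)^2$. By the maximal form of the inequality of Azuma (1967), the probability that it ever falls by $s$ is at most $\exp(-s^2/(2V))$.

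If $k\log(\bar\ell/\ell)\ge8z$, take $s=k\log(\bar\ell/\ell)/2$ to obtain the stated bound. Otherwise that bound exceeds one, provided $c$ is small enough.

For the last assertion, fix an integer $z$. For $j\ge2$ take $\bar\ell=1$, $\nu=2^j$ and $\log^2(1/\ell)=2\nu\log j/c$. The resulting bounds $2j^{-2}$ are summable. The Borel–Cantelli lemma gives (4) almost surely on the stated event intersected with $\{\sup_tZ_t\le z\}$. Since $\sup_tZ_t$ is almost surely finite, the assertion follows. ∎

**A.8 Definitions:** For $j\ge3$, put
$$\ell_j=\exp(-2^j),\qquad\bar\ell_j=\sqrt{\ell_j}/8,\qquad I_j=(\ell_j,4\bar\ell_j).$$
For $p=1,2$, a type in $U_p$ is *$j$-distant* if its curve differs from the true curve by more than $\ell_j/100$ somewhere on $[0,1]$.

**A.9 Lemma:** *There is $A\ge1$, depending only on $\kappa_1$ and $\kappa_2$, such that the following holds on $\Omega_1(\ell_j^4)\cap\Omega_2(\ell_j^4)$ for every $j\ge6$. If each of $I_{j-3}$, $I_{j-2}$ and $I_{j-1}$ contains $\tau_v$ for at least $A2^j$ interior periods $v<t$, then the $j$-distant types have $\mu_{pt}$-measure at most $\ell_j$, for $p=1,2$.*

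**Proof:** Put $\varepsilon=\ell_j^4$, and let $\pi'_p$ be $j$-distant. The difference between its curve and the true curve is a polynomial of degree at most two, divided by a function with values in $[1/4,4]$.

Suppose this difference were at most $400\varepsilon$ in absolute value at some point of each of the three intervals. These three points are at least $\ell_j$ apart. Lagrange interpolation would then bound the difference on $[0,1]$ by
$$4\cdot3\cdot1600\,\varepsilon/\ell_j^2=19200\,\ell_j^2\le\ell_j/100,$$
a contradiction. So the difference exceeds $400\varepsilon$ in absolute value throughout one of the intervals.

In each interior period with $\tau_v$ in that interval, A.6(i) applies to $\pi'_p$ or to the true type. Thus
$$D^\varepsilon_{pt}(\pi'_p)+D^\varepsilon_{pt}(\pi_p)\ge0.09A2^j.$$
On $\Omega_p(\varepsilon)$, the second term is at most $4C_p2^j$. By Lemma A.3(ii), the $j$-distant types have measure at most
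$$\exp\big(4C_p2^j-\kappa_p^2(0.09A-4C_p)2^j\big).$$
This is at most $\ell_j$ when $A$ is large enough. ∎
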